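# Parallel Gibbs Sampling from a Cold Start: Few Colors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when rapid mixing of the sequential Gibbs sampler implies fast parallel sampling, and show that a coloring of the model with few colors is enough. Consider a positive, $k$-colored Markov random field with $q$-valued variables, on which the random scan Gibbs sampler contracts relative entropy at rate $1/T$ per sweep. We sample from it, from any initial state, in parallel time $qk^4T$ up to polylogarithmic factors. No bound is assumed on the degree, the order of the factors, the marginals, or any influence or interaction norm. The sampler combines Chromatic sweeps with star-shaped blocks chosen from the current state. We prove that whenever a sweep makes too little progress, such a block can be found in parallel, and resampling it makes up the difference. The adaptation is needed only for burn-in: from a typical state the unmodified Chromatic sampler mixes in $qk^2T$ sweeps, again up to polylogarithmic factors.

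## 1 INTRODUCTION

The Gibbs sampler updates one variable at a time, so it needs at least $n$ sequential steps even when it mixes optimally. Gonzalez et al. [2011] proposed two parallel versions. Their **Chromatic** sampler updates a whole color class at once, and completes a sweep in $k$ parallel steps. Their **Splash** sampler updates blocks of small treewidth, which a heuristic selects from the current state during burn-in. Both are ergodic. What remains open is how long they must run. Most mixing guarantees concern the random scan, and a fixed scan can be polynomially slower [He et al., 2016].

The known general comparisons lose the benefit of parallelism. In relaxation time they lose a factor $n$ for two colors [Guo et al., 2018], $n^2$ for arbitrary scans [Gaitonde and Mossel, 2024], or the squared degree [Anshu et al., 2016]. Passing from a relaxation time to a cold start costs another factor of order at least $n$. Entropy methods avoid this last loss, but they assume local interactions [Blanca and Rafid, 2026], or pairwise factors with bounded marginals and spectral independence under every conditioning [Guo and Pan, 2027].

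Other parallel samplers need weak interactions or a special model. The simulation of Liu and Yin [2025] takes time proportional to a norm of the Dobrushin influence matrix, which can be polynomial in $n$ even with two colors. Lee [2024], Chen et al. [2025] and Anari et al. [2026] treat particular Ising and $p$-spin models. In continuous spaces, a log-Sobolev inequality gives fast parallel sampling when the Hessian is also bounded [Anari et al., 2024a].

In this work we show that a coloring can replace every assumption on the size of the interactions. Our only other hypothesis is a modified log-Sobolev inequality for the target itself, which is the standard route to optimal sequential mixing [Chen et al., 2021, Anari et al., 2024b]. In particular, **every positive model with polylogarithmic $k$, $q$ and $T$, and polynomially bounded log-factors, can be sampled in polylogarithmic parallel time** (Theorem 4.4). This includes restricted and deep Boltzmann machines, as well as dense models with higher order factors, whenever they satisfy the inequality.

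The proof has two parts. In Section 3 we show that a Chromatic sweep keeps pace with the random scan, up to an error measured by the interactions between simultaneously proposed changes. In Section 4 we show that large interactions of this kind reveal a block whose update decreases relative entropy by a comparable amount.

## 2 THE GIBBS SAMPLER

Let $\Omega=\mathbb Z_q$ and let
$$\pi(x)\propto\prod_{\mathbf A\in\mathcal F}f_{\mathbf A}(x_{\mathbf A}),\qquad x\in\Omega^n,$$
with positive factors. We are given color classes $\kappa_1,\dots,\kappa_k$, with $2\le k\le n$, such that no factor contains two variables of one color. Thus $\log\pi$ is additive in the variables of any one color when the others are fixed. The kernel $P_c$ resamples $\kappa_c$ from its conditional law, which is a product. A Chromatic sweep applies $P_1,\dots,P_k$ in order.

Write $D(\nu)=\mathrm{KL}(\nu\|\pi)$. By the chain rule, the progress made by color $c$ is
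$$D_c(\nu):=D(\nu)-D(\nu P_c)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_{-\kappa_c})\,\|\,\pi(\cdot\mid x_{-\kappa_c})\big).$$
The random scan sampler, with each variable updated at rate one, has Dirichlet form
$$\mathcal E(f,g)=\tfrac12\sum_{x,i,t}\pi(x)\pi(t\mid x_{-i})\big(f(x)-f(x^{i\leftarrow t})\big)\big(g(x)-g(x^{i\leftarrow t})\big).$$
We assume the **modified log-Sobolev inequality** with constant $T\ge1$:
$$D(h\pi)\le T\,\mathcal E(h,\log h)\quad\text{for every positive density }h.\tag{2.1}$$
Equivalently, running this sampler for time $t$ multiplies $D$ by at most $e^{-t/T}$ [Bobkov and Tetali, 2006].

**Conventions.** Fix an accuracy $\varepsilon\in(0,1)$ and a bound $R\ge\log(1/\min_x\pi(x))$. For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0\log(nqTR/\varepsilon)\rceil,\qquad \delta=e^{-L/2},\qquad s=L^{20}.$$
Terms of size $(nqRL)^{O(1)}e^{-L}$ are then at most $\delta$. The symbol $\lesssim$ hides an absolute constant, and $C$ is an absolute constant that may change from line to line. Neither depends on $C_0$. We count real arithmetic operations, including $\exp$, $\log$ and random draws, at unit cost. We assume that the unnormalized $\pi$ can be evaluated in $O(\log n)$ parallel time on polynomially many processors, as it can for polynomially many tabulated factors.

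We will use the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. As a first application, define the **surprise** of color $c$ by
$$F_c(x)=\sum_{i\in\kappa_c}\Big(\log\frac1{\pi(x_i\mid x_{-i})}-L\Big)_+ .$$
Every law $p$ on $\Omega$ satisfies $\mathbb E_p\exp(\frac12(\log\frac1p-L)_+)\le1+qe^{-L}$. Applying the entropy inequality conditionally on $x_{-\kappa_c}$ gives
$$\mathbb E_\nu F_c\le2D_c(\nu)+\delta.\tag{2.2}$$

We next remove the logarithm from (2.1), by a regularization in the spirit of Salez et al. [2023].

**Lemma 2.1 (Square Root Form).** *Every law $\nu=h\pi$ satisfies*
$$D(\nu)\lesssim T\Big(L\,\mathcal E(\sqrt h,\sqrt h)+\sum_c\mathbb E_\nu F_c+\delta\Big).$$

*Proof.* Let $P$ update one uniformly chosen variable, let $\eta=e^{-L}$, and put $g=(1-\eta)\sum_{t\ge0}\eta^tP^th$. This is a positive density with $g\ge\eta Pg$. If $x$ and $y$ differ only at $i$, then $g(y)\ge(\eta/n)\pi(x_i\mid x_{-i})g(x)$. Hence $\log(g(x)/g(y))$ is at most $3L$ plus the $i$th summand of the surprise at $x$.

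For $a\ge b>0$ we have $(a-b)\log\frac ab\le(4+\log\frac ab)(\sqrt a-\sqrt b)^2$ and $(\sqrt a-\sqrt b)^2\le a$. Therefore
$$\mathcal E(g,\log g)\le(4+3L)\,\mathcal E(\sqrt g,\sqrt g)+\sum_c\mathbb E_{g\pi}F_c .$$
The law $g\pi$ is a mixture giving weight $1-\eta$ to $\nu$. So $D(g\pi)\ge(1-\eta)D(\nu)-\delta$, and replacing $g\pi$ by $\nu$ changes the last sum by at most $\eta nR$. Also $\|\sqrt g-\sqrt h\|_{L^2(\pi)}^2\le2\eta$, which gives $\mathcal E(\sqrt g,\sqrt g)\le2\mathcal E(\sqrt h,\sqrt h)+4n\eta$. Apply (2.1) to $g$. □

## 3 THE CHROMATIC SAMPLER

Just after color $c$ is updated, its variables contribute nothing to the Dirichlet form of the current density. We must bound how much the later colors undo this. The detectability lemma [Aharonov et al., 2009, Anshu et al., 2016] follows the same plan for variance and pays a factor depending on the degree. We will instead pay an additive error that the sampler can observe.

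The observation is made by the **probe** in Alg. 1, which proposes changes to two colors. Fix $m\in\Omega$. For $i\in\kappa_c$, let $x^i$ be $x$ with $x_i$ replaced by $m-x_i$, and let
$$a_i(x)=\frac{\pi(x^i)}{\pi(x)+\pi(x^i)},$$
with $a_i(x)=0$ if $x^i=x$. For a set $S$ of proposed changes, $x^S$ is $x$ with those changes made.

> **Algorithm 1: Probe**
>
> **Input:** State $x$, colors $c\ne c'$, and $m\in\Omega$.
>
> 1. Let $\vartheta(u)=u(1-u)|1-2u|$. With probability $1/3$ each, set $u=0$, set $u=1$, or draw $u$ with density proportional to $1/\vartheta$ on $\mathcal U=\{u\in[0,1]:\vartheta(u)\ge e^{-L}\}$.
> 2. **For all** $j\in\kappa_{c'}$ **in parallel:** draw $x'_j\sim\pi(\cdot\mid x_{-j})$, then exchange $x_j$ and $x'_j$ with probability $u$.
> 3. **For all** $i\in\kappa_c$ **in parallel:** set $x'_i=m-x_i$ with probability $a_i(x)$, and $x_i'=x_i$ otherwise.
> 4. Let $I=\{i\in\kappa_c:x'_i\ne x_i\}$ and $J=\{j\in\kappa_{c'}:x'_j\ne x_j\}$. Return $x$, $x'$ and the $I\times J$ matrix
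> $$W_{ij}=\log\frac{\pi(x^{\{i,j\}})\,\pi(x)}{\pi(x^{\{i\}})\,\pi(x^{\{j\}})}.$$

Let $M$ be $W$ with its entries clipped to $[-1,1]$. A **certificate** for $W$ is a set of rows $H\subseteq I$, together with integer column weights $\lambda_j\ge1$, such that
$$\sum_{i\in I\setminus H}(My)_i^2\le s^2\sum_{j\in J}\lambda_jy_j^2\qquad\text{for all }y\in\mathbb R^J.\tag{3.1}$$
Its cost is $|H|+\sum_j(\lambda_j-1)$. The **excess** of $W$ is the least cost of a certificate. Let $B_{c,c',m}(\nu)$ be the expected excess when the input to the probe has law $\nu$. This is a linear function of $\nu$.

### 3.1 Properties of Two Colors

The main estimate is a statement about logistic functions on a cube. Below, $z^j$ denotes $z$ with coordinate $j$ negated.

**Lemma 3.1 (Stability of Flip Probabilities).** *Let $|J|\le n$, and let $z_0\in\{\pm1\}^J$ be random, with relative entropy $K$ from the uniform law. Obtain $z_u$ by negating each coordinate independently with probability $u$. For at most $n$ indices $i$, let*
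$$\phi_i(z)=\theta_i+\tfrac12\langle w_i,z\rangle,\qquad a_i=1/(1+e^{-\phi_i}).$$
*Given $z=z_u$, put each $i$ in $I$ independently with probability $a_i(z)$. Let $B(u)$ be the expected excess of the $I\times J$ matrix $\phi_i(z^j)-\phi_i(z)$, and let $\bar B$ be its average over the law of $u$ in Alg. 1. Then*
$$\sum_i\Big(\sqrt{\mathbb Ea_i(z_0)}-\sqrt{\mathbb Ea_i(z_1)}\Big)^2\le L^C(K+\bar B+\delta).$$

*Proof.* Let $\tilde w_i$ be $w_i$ clipped to $[-1,1]$, and put $\xi_i(z)=\frac12\langle\tilde w_i,z\rangle$. The clipped matrix is
$$M_{ij}=-\tilde w_{ij}z_j=\xi_i(z^j)-\xi_i(z).$$
Call $i$ *light* if $\|\tilde w_i\|^2\le2s^2$. Call it *wild at $z$* if it is not light or if $|\xi_i(z)|>4Ls$. Let $K(u)\le K$ be the relative entropy of $z_u$. Throughout, $(H,\lambda)$ is an optimal certificate and $b$ is its cost, so that $\mathbb Eb=B(u)$.

*Step 1: few rows are wild.* We claim that for every $u$,
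$$\mathbb E\,\#\{i\in I:i\text{ is wild at }z_u\}\lesssim K+B(u)+\delta.\tag{3.2}$$
Let $J'=\{j:\lambda_j>1\}$, so that $|J'|\le b$ and $\sum_{J'}\lambda_j\le2b$. By (3.1), each row outside $H$ has squared norm at most $s^2$ on $J\setminus J'$, and column $j$ has squared norm at most $s^2\lambda_j$ outside $H$. So at most $2b$ rows outside $H$ fail to be light. Taking $y=\mathbf 1_{J'}$ in (3.1) shows that $J'$ contributes more than $s$ in absolute value to $\xi_i$ for at most $b$ rows outside $H$.

Let $G$ consist of the remaining wild rows outside $H$. For suitable signs $e_i$, the restriction $y$ of $\sum_{i\in G}e_i\tilde w_i$ to $J\setminus J'$ satisfies
$$\langle y,z\rangle\ge6Ls|G|,\qquad\|y\|^2\le s^2|G|,$$
where the second bound is again (3.1). For any fixed triple $(G,e,J')$ satisfying the second bound, the uniform mean of
$$\exp\big(\langle y,z\rangle/s-2L|G|-L|J'|\big)$$
is at most $e^{-L|G|-L|J'|}$. These numbers sum to at most $e^\delta$. The entropy inequality, applied to the maximum of the exponent over such triples, gives $\mathbb E[4L|G|-Lb]\le K+\delta$. This proves (3.2).

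*Step 2: cutting off the wild rows.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\hat a_i=a_i\,\chi(\xi_i/(4Ls))$ for light $i$, and $\hat a_i=0$ otherwise. By (3.2),
$$\sum_i\mathbb E(a_i-\hat a_i)(z_u)\lesssim K+B(u)+\delta.\tag{3.3}$$
For light $i$ we have
$$\gamma_{ij}(z):=\frac{\hat a_i(z^j)-\hat a_i(z)}{a_i(z^j)+a_i(z)}=\beta_i(z)M_{ij}+O(M_{ij}^2),\tag{3.4}$$
where $|\beta_i|\lesssim1$, and $\beta_i=0$ if $|\xi_i|>8Ls$. Indeed, if $|w_{ij}|\le1$, then negating $z_j$ shifts both $\phi_i$ and $\xi_i$ by $M_{ij}$. Taylor's theorem then gives (3.4), because the first two derivatives of the logistic function are $O(a_i)$ within distance one of $\phi_i$. If $|w_{ij}|>1$, then (3.4) holds because $|\gamma_{ij}|\le1=|M_{ij}|$.

*Step 3: differentiating in $u$.* We use an explicit formula for the heat flow on the cube, as in Ivanisvili et al. [2020]. Fix $u\in\mathcal U$, and write $r=1-2u$ and $\bar u=u(1-u)$, so that $\vartheta=|r|\bar u$. Expanding in characters gives, for every $f$,
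$$\frac d{du}\mathbb Ef(z_u)=\frac1r\,\mathbb E\sum_j\big(f(z_u^j)-f(z_u)\big).\tag{3.5}$$
Let $\rho$ be the law of $z_u$, and put $\zeta_j(z)=1-\rho(z^j)/\rho(z)$ and $p_i(u)=\mathbb E\hat a_i(z_u)$. The numerator in (3.4) equals $a_i(z)\gamma_{ij}(z)-a_i(z^j)\gamma_{ij}(z^j)$. Changing variables in the second term gives
$$p_i'(u)=\frac1r\,\mathbb E\Big[a_i\sum_j\gamma_{ij}\zeta_j\Big].\tag{3.6}$$
Since $\rho(z)=\mathbb E\prod_j\frac12(1+rz_jz_{0,j})$, Bayes' rule gives
$$\zeta_j(z)=\frac{r\,\big(z_j\,\mathbb E[z_{0,j}\mid z_u=z]-r\big)}{2\bar u},\qquad|\zeta_j|\le\frac1{\bar u}.\tag{3.7}$$

We need two consequences. First, (3.5) with $f=\log\rho$, together with $\mathbb E\zeta_j=0$, gives
$$-rK'(u)=\mathbb E\sum_j\big(-\zeta_j-\log(1-\zeta_j)\big)\gtrsim\bar u\;\mathbb E\sum_j\zeta_j^2 .$$
In particular $K(u)$ is monotone on each half of $[0,1]$, and $\int_0^1|K'|=2K$. Using (3.7) for the weights above one,
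$$\frac1{r^2}\,\mathbb E\sum_j\lambda_j\zeta_j^2\lesssim\frac{|K'(u)|}\vartheta+\frac{B(u)}{\vartheta^2}.\tag{3.8}$$

Second, let $N_i=\xi_i(z_u)-r\xi_i(z_0)$. Substituting (3.7) gives
$$(M\zeta)_i=\mathbb E[N_i\mid z_u]/\bar u-4\xi_i(z_u).$$
For light $i$, Hoeffding's inequality given $z_0$ yields $\mathbb P(|N_i|>Ls)\le2e^{-L^2}$, and $|N_i|\le n$ always. Together with (3.4), this shows that every light row satisfies
$$\Big|\sum_j\gamma_{ij}\zeta_j\Big|\lesssim\frac{s^2+\epsilon_i}{\bar u},\tag{3.9}$$
where $\epsilon_i=\mathbb E[(|N_i|-Ls)_+\mid z_u]$ and $\sum_{i\text{ light}}\mathbb E\epsilon_i\le\delta$.

*Step 4: a differential inequality.* Define
$$\Psi(u)=\sum_i\frac{(p_i(u)-p_i(0))^2}{p_i(u)+p_i(0)},\qquad t_i=\frac{p_i(u)-p_i(0)}{p_i(u)+p_i(0)},$$
with $0/0=0$. Then $\Psi'=\sum_iv_ip_i'$ with $v_i=2t_i-t_i^2$. These coefficients are not random, vanish unless $i$ is light, and satisfy $|v_i|\le3|t_i|\le3$. By (3.3) and (3.6),
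$$Q:=\mathbb E\sum_{i\in I}v_i^2\lesssim\Psi+K+B(u)+\delta,\qquad\Psi'=\frac1r\,\mathbb E\sum_{i\in I}v_i\sum_j\gamma_{ij}\zeta_j .$$

By (3.9), the rows in $H$ contribute $O((s^2B(u)+\delta)/\vartheta)$ to $\Psi'$. For the other rows we use (3.4). The linear term is bounded by (3.1). For the quadratic term, Cauchy–Schwarz gives
$$\sum_{i\in I\setminus H}\sum_j|v_i||\zeta_j|M_{ij}^2\le\Big(2s^2\sum_{i\in I}v_i^2\Big)^{1/2}\Big(s^2\sum_j\lambda_j\zeta_j^2\Big)^{1/2}.$$
By (3.8), these rows contribute $O\big(s^2Q^{1/2}(|K'|/\vartheta+B(u)/\vartheta^2)^{1/2}\big)$ in total. The arithmetic–geometric mean inequality now gives, on $\mathcal U$,
$$\Psi'\lesssim\frac{\Psi}{L\vartheta}+L^C\Big(|K'|+\frac{K+B(u)+\delta}{\vartheta}\Big).$$
The complement of $\mathcal U$ has length $O(e^{-L})$, and there $|\Psi'|\le3n^2$ because $|p_i'|\le n$. Since $\int_{\mathcal U}du/\vartheta\lesssim L$ and $\Psi(0)=0$, Grönwall's inequality gives $\Psi(1)\le L^C(K+\bar B+\delta)$.

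Finally, $\sum_i(\sqrt{p_i(0)}-\sqrt{p_i(1)})^2\le\Psi(1)$. By (3.3) at $u=0$ and $u=1$, replacing $\hat a_i$ with $a_i$ preserves the bound. □

For a density $h$, define
$$\mathcal E_{c,m}(h)=\tfrac12\sum_x\pi(x)\sum_{i\in\kappa_c}a_i(x)\big(\sqrt{h(x)}-\sqrt{h(x^i)}\big)^2 .$$
Since $P_{c'}$ is self-adjoint, updating color $c'$ replaces $h$ by $P_{c'}h$.

**Proposition 3.2 (Effect of One Color on Another).** *For $\nu=h\pi$ and $c\ne c'$,*
$$\sqrt{\mathcal E_{c,m}(P_{c'}h)}\le\sqrt{\mathcal E_{c,m}(h)}+L^C\sqrt{D_{c'}(\nu)+B_{c,c',m}(\nu)+\delta}.$$

*Proof.* Write $y=x_{-\kappa_{c'}}$ and $\bar h(y)=P_{c'}h(x)$. Let $A_i^\nu=\mathbb E_\nu[a_i\mid y]$ and $A_i^\pi=\mathbb E_\pi[a_i\mid y]$. The weight $\pi(x)a_i(x)$ is unchanged by $x\mapsto x^i$. The average of $h$ under this weight, with $y$ fixed, is $h_i(y)=\bar h(y)A_i^\nu/A_i^\pi$. Decompose
$$\sqrt{\bar h(y)}-\sqrt{\bar h(y^i)}=\Big[\sqrt{h_i(y)}-\sqrt{h_i(y^i)}\Big]+\Big[\sqrt{\bar h(y)}-\sqrt{h_i(y)}\Big]-\Big[\sqrt{\bar h(y^i)}-\sqrt{h_i(y^i)}\Big],$$
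and take Euclidean norms over $(y,i)$ with weights $\frac12\pi(y)A_i^\pi$. The left side has squared norm $\mathcal E_{c,m}(P_{c'}h)$. The first bracket has squared norm at most $\mathcal E_{c,m}(h)$, by the triangle inequality for the weighted average over $x_{\kappa_{c'}}$. Each other bracket has squared norm
$$\tfrac12\,\mathbb E_\nu\sum_i\big(\sqrt{A_i^\nu}-\sqrt{A_i^\pi}\big)^2.\tag{3.10}$$

To bound (3.10), run the probe and condition on $y$ and on the unordered pairs $\{x_j,x_j'\}$, $j\in\kappa_{c'}$. Label the two values at each $j\in J$ by $\pm1$. The input is then a point $z_0$ of a cube, the fresh draw is $z_1=-z_0$, and the state after the exchanges is $z_u$. If the input has law $\pi$, then $z_0$ is uniform. So by the chain rule, the mean of $K$ under the input law $\nu$ is at most $D_{c'}(\nu)$.

By the coloring, $\log(\pi(x^i)/\pi(x))$ is affine on the cube, so Lemma 3.1 applies. Averaging $a_i(z_0)$ and $a_i(z_1)$ given only $y$ produces $A_i^\nu$ and $A_i^\pi$. Since $(\sqrt a-\sqrt b)^2$ is jointly convex, (3.10) is at most $L^C(D_{c'}(\nu)+B_{c,c',m}(\nu)+\delta)$. □

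### 3.2 Progress of a Sweep

**Theorem 3.3 (Sweep Inequality).** *Let $\nu_0$ be any law and let $\nu_c=\nu_{c-1}P_c$. Then*
$$D(\nu_0)\le TL^C\Big(qk^2\big(D(\nu_0)-D(\nu_k)\big)+k\sum_{c<c'}\sum_mB_{c,c',m}(\nu_{c'-1})+\sum_c\mathbb E_{\nu_k}F_c+qk^3\delta\Big).$$

*Proof.* Let $h_c$ be the density of $\nu_c$. It does not depend on $x_{\kappa_c}$, so $\mathcal E_{c,m}(h_c)=0$. Apply Proposition 3.2 for $c'=c+1,\dots,k$, and then Cauchy–Schwarz:
$$\mathcal E_{c,m}(h_k)\le kL^C\sum_{c'>c}\big(D_{c'}(\nu_{c'-1})+B_{c,c',m}(\nu_{c'-1})+\delta\big).$$
Each value $t\ne x_i$ equals $m-x_i$ for exactly one $m$, and for this $m$ we have $\pi(t\mid x_{-i})\le a_i(x)$. Hence $\mathcal E(\sqrt{h_k},\sqrt{h_k})\le\sum_{c,m}\mathcal E_{c,m}(h_k)$. The terms $D_{c'}(\nu_{c'-1})$, over all $c'$, sum to $D(\nu_0)-D(\nu_k)$. Apply Lemma 2.1 to $\nu_k$, and add $D(\nu_0)-D(\nu_k)$ to both sides. □

## 4 THE ADAPTIVE SPLASH SAMPLER

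Far from equilibrium the excess in Theorem 3.3 can be large. We now turn it into progress.

After a probe, let $S$ be a nonempty subset of $I$ or of $J$. Call all variables of the other probed color the *leaves*. Let $\tau$ be the involution that transposes the two values $x_v,x'_v$ at each $v\in S$. The **star Splash** at $S$ resamples $S$ and the leaves jointly from $\pi$, conditionally on the other variables and on the unordered pair $\{x_S,\tau x_S\}$. Thus $S$ acts as one binary variable, given which the leaves are independent. This is a star of treewidth one, which can be calibrated and sampled in logarithmic parallel time. The empty Splash does nothing.

Let $\psi(w)=\min(w^2,1)$. For $S\subseteq I$ put $Z(S)=\sum_{j\in J}\psi(\sum_{i\in S}W_{ij})$, and define $Z(S)$ symmetrically for $S\subseteq J$. The **score** of $S$ is
$$g(S)=\frac12\log\frac{\pi(x^S)}{\pi(x)}+\frac{Z(S)}{120}-L|S|.\tag{4.1}$$

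> **Algorithm 2: One Round of the Adaptive Splash Sampler**
>
> With probability $1/2$, run a Chromatic sweep and then update one uniformly chosen color. Otherwise:
>
> 1. Choose a pair $c<c'$ and a value $m\in\Omega$ uniformly.
> 2. Update the colors $1,\dots,c'-1$ in order.
> 3. Run the probe (Alg. 1), keeping the state $x$ that it returns.
> 4. Generate a list of candidates from $W$ (Alg. 3).
> 5. Sample the star Splash at a candidate of highest score.

We first show that a large excess produces a high score. We then show that the score is a lower bound on the progress made.

### 4.1 Parallel Splash Generation

Alg. 3 builds a certificate greedily, and extracts candidates whenever it has to pay. Its potential is of the kind used in matrix multiplicative weights [Arora and Kale, 2007], and its column weights form a Pietsch factorization [Tropp, 2009]. Passing from singular vectors to sets follows an idea of Bilu and Linial [2006].

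> **Algorithm 3: Splash Generation**
>
> Start with the list $\{\emptyset\}$ and weights $\lambda_v=1$ on $I\cup J$. Let $d=\lceil\log_2n\rceil$. **Repeat:**
>
> 1. Form the symmetric matrix $N$ indexed by the undeleted rows and all columns, with $N_{ij}=N_{ji}=M_{ij}/\sqrt{\lambda_j}$ for $i\in I$, $j\in J$, and zeros elsewhere. Let $\Phi=\operatorname{tr}N^{2d}$ and $\sigma=\Phi^{1/(2d)}$. **Stop** if $\sigma\le s$.
> 2. Let $\alpha_v=(N^{2d})_{vv}/\Phi$ and $V(t)=\{v:\alpha_v>\lambda_v/t\}$. Let $t\ge1$ be the largest power of two with $\alpha(V(t))\le1/64$.
> 3. Draw a uniform sign vector $y$. Put $e=N^dy/\sqrt\Phi$ and $f=Ne/\sigma$.
> 4. For each of $e$ and $f$, divide the indices outside $V(t)$ into classes by side (row or column), weight and sign. Within each class form all *level sets*: the indices where the entry exceeds a given threshold in absolute value.
> 5. For each level set and each $\theta\in\{2^{-1},\dots,2^{-L}\}$, add to the list a random subset that keeps each element independently with probability $\theta$.
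> 6. Delete the rows in $V(2t)$, and double the weights of the columns in $V(2t)$.

The algorithm works with $M$, while the score involves $W$. The next lemma connects them.

**Lemma 4.1 (Subsampling).** *Let $w_1,\dots,w_l$ be real, with clipped values $\tilde w_j$. Let $Y$ be the sum of a random subset of the $w_j$, each kept independently with probability $\theta\le1/2$. Then $\psi(\theta\sum_j\tilde w_j)\lesssim\mathbb E\psi(Y)$.*

*Proof.* Let $Q=\theta\sum_j\psi(w_j)$, and let $\tilde Y$ be the sum of the clipped values over the same subset. Both $\mathbb P(Y\ne\tilde Y)$ and $\operatorname{Var}\tilde Y$ are at most $Q$. Since $\sqrt\psi$ is subadditive and at most one,
$$\psi(\mathbb E\tilde Y)\le3\,\mathbb E\psi(Y)+6\min(1,Q).$$
For $t\in[0,1]$ put $Q_t=\frac\theta2\sum_j(1-\cos tw_j)$. Then $Q_t\le Q$ and $\int_0^1Q_t\,dt\gtrsim Q$. The characteristic function of $Y$ at $t$ has modulus at most $e^{-Q_t}$. By concavity of $1-e^{-Q}$,
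$$2\,\mathbb E\psi(Y)\ge\int_0^1\mathbb E(1-\cos tY)\,dt\ge\int_0^1(1-e^{-Q_t})\,dt\gtrsim\min(1,Q).\qquad\square$$

**Proposition 4.2 (Excess Produces a Candidate).** *Alg. 3 stops after $O(\log^2n)$ iterations. If $W$ has excess $b$, the resulting list satisfies*
$$\mathbb E\max_S\big(Z(S)-180L|S|\big)\ge b/L^C.$$

*Proof. Step 1: the certificate.* Line 6 replaces $N$ by $\Delta N\Delta$, where $\Delta$ is diagonal, with entries $0$ or $2^{-1/2}$ on $V(2t)$ and $1$ elsewhere. For a unit vector $v$, Jensen's inequality gives $\langle\Delta v,N\Delta v\rangle^{2d}\le\langle\Delta v,N^{2d}\Delta v\rangle$. Summing over an eigenbasis of $\Delta N\Delta$, and using $\alpha(V(2t))>1/64$,
$$\operatorname{tr}(\Delta N\Delta)^{2d}\le\Phi\sum_v\Delta_{vv}^2\alpha_v\le(1-\tfrac1{128})\,\Phi .$$
Initially $\Phi\le n^{2d+1}$, so there are $O(\log^2n)$ iterations. At the end $\|N\|\le\sigma\le s$, so the deleted rows and the weights form a certificate. An iteration adds $\lambda(V(2t))\le2t$ to its cost. If $b>0$, some iteration therefore has $t\gtrsim b/L^2$. Fix this iteration, which does not depend on the random choices.

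*Step 2: a dense submatrix.* We have $\mathbb Ee_v^2=\alpha_v$, and $\mathbb Ef_v^2\le\alpha_v$ because $\|N\|\le\sigma$. By the power mean inequality,
$$\mathbb E\langle f,Ne\rangle=\frac{\operatorname{tr}N^{2d+2}}{\sigma\Phi}\ge n^{-1/d}\sigma\ge\frac\sigma2 .$$
Let $\bar e,\bar f$ be $e,f$ set to zero on $V(t)$, and let $X=\langle\bar f,N\bar e\rangle$. Since $\alpha(V(t))\le1/64$, Cauchy–Schwarz gives $\mathbb EX\ge\sigma/4$. Except with probability $4ne^{-L}$,
$$e_v^2\le2L\alpha_v\quad\text{and}\quad f_v^2\le2L\alpha_v\qquad\text{for all }v.\tag{4.2}$$
On this event $X\le2L\sigma$, and $X\le n\sigma$ always. So with probability at least $1/(20L)$, both (4.2) and $X\ge\sigma/10$ hold. Condition on such an outcome.

Write $\bar e$ as a signed sum, over its $O(L^2)$ classes, of integrals $\int_0^\infty\mathbf 1_{S(a)}\,da$ of level sets. Give $S(a)$ the mass $|S(a)|^{1/2}da$. If the absolute values in a class are $e_{(1)}\ge e_{(2)}\ge\cdots$, its mass is $\sum_l(\sqrt l-\sqrt{l-1})e_{(l)}$. This is $O(\sqrt L)$ times the Euclidean norm of the class. As $\|e\|^2\le2L$, the total mass is $O(L^2)$.

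Call a level set *small* if $\lambda(S)<t/L^{10}$. In a class of weight $\lambda_0$, the entries are at most $\sqrt{2L\lambda_0/t}$ in absolute value, and small sets have $|S|<t/(\lambda_0L^{10})$. So the small sets of all classes have total mass $O(L^{-5/2})$. The same bounds hold for $\bar f$.

Now expand $X$ over pairs of level sets, using $|\langle\mathbf 1_S,N\mathbf 1_{S'}\rangle|\le\sigma\sqrt{|S||S'|}$. Pairs with a small member contribute $O(\sigma L^{-1/2})\le\sigma/20$. Hence some pair with no small member has $|\langle\mathbf 1_S,N\mathbf 1_{S'}\rangle|\gtrsim L^{-4}\sigma\sqrt{|S||S'|}$.

One member is a set $S_1$ of rows, and the other is a set $S_2$ of columns with a common weight $\lambda_0$. With $\sigma_0=\sigma\sqrt{\lambda_0}$ and $\eta=L^{-5}$, we have shown that
$$\|M_{S_1\times S_2}\|\le\sigma_0,\qquad\Big|\sum_{S_1\times S_2}M_{ij}\Big|\ge\eta\sigma_0\sqrt{|S_1||S_2|},\qquad\min(|S_1|,\lambda_0|S_2|)\ge\frac t{L^{10}}.\tag{4.3}$$

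*Step 3: subsampling the smaller side.* Let $n_1\le n_2$ be the sizes of the two sets. Let $U$ be the vector, indexed by the larger set, of the sums of $M$ over the smaller set. Then $\|U\|_2^2\le\sigma_0^2n_1$ and $\|U\|_1\ge\eta\sigma_0\sqrt{n_1n_2}$. Let $\theta$ be the largest power of two with
$$\theta\le\tfrac12\min\Big(1,\ \frac{\eta}{\sigma_0}\sqrt{n_2/n_1}\Big).$$
Since $|M_{ij}|\le1$, (4.3) forces $\sigma_0\le n/\eta$, so this rate occurs in Line 5.

Entries with $|U_v|>1/\theta$ contribute at most $\theta\|U\|_2^2\le\frac12\eta\sigma_0\sqrt{n_1n_2}$ to $\|U\|_1$. Cauchy–Schwarz on the other entries gives $\sum_v\psi(\theta U_v)\ge\theta^2\eta^2\sigma_0^2n_1/4$. By Lemma 4.1, the subsample $S$ of the smaller set satisfies
$$\mathbb EZ(S)\gtrsim\theta^2\eta^2\sigma_0^2n_1,\qquad\mathbb E|S|=\theta n_1 .$$
Because $\theta\eta^2\sigma_0^2\gtrsim\eta^3s=L^5$, the expected penalty $180L\,\mathbb E|S|$ is at most half of $\mathbb EZ(S)$. By (4.3),
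$$\mathbb E\big[Z(S)-180L|S|\big]\gtrsim\min(\eta^2\sigma_0^2n_1,\ \eta^4n_2)\ge t/L^{30}.$$
The list contains $\emptyset$, so the maximum is never negative. The claim follows. □

### 4.2 Adaptive Splash Sampling

Choosing a block from the current state generally destroys the invariance of $\pi$, as Gonzalez et al. [2011] observed. The penalty $L|S|$ in (4.1) pays for the information used in the choice, much as in the selection bounds of Russo and Zou [2016].

**Proposition 4.3 (Score Is Progress).** *Run Lines 3–5 of Alg. 2 on a state with law $\nu$. Let $\nu'$ be the resulting law, and let $\Gamma_{c,c',m}(\nu)\ge0$ be the expected score of the chosen Splash. Then*
$$D(\nu')\le D(\nu)-\Gamma_{c,c',m}(\nu)+\delta,\tag{4.4}$$
$$B_{c,c',m}(\nu)\le L^C\big(\Gamma_{c,c',m}(\nu)+D_{c'}(\nu)+\delta\big).\tag{4.5}$$

*Proof. Step 1: one leaf.* Let $\mu,\mu'$ be positive laws on a finite set, and put $w=\log(\mu'/\mu)$ and $r=e^{w/2}$. For independent $t,t'\sim\mu$ we claim that
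$$\mathbb E\Big[r(t)\,e^{\psi(w(t')-w(t))/120}\Big]\le1.\tag{4.6}$$
Put $\Delta=\mathbb E(r-1)^2$, so that $\mathbb Er=1-\Delta/2$. We have $\max(1,r)\psi(w)\le7(r-1)^2$. For $r\le1$ the worst case is $w=-1$, and for $r\ge1$ it follows from $\sqrt r\log r\le r-1$. Also $\psi(w'-w)\le2\psi(w')+2\psi(w)$. Hence $\mathbb E[r(t)\psi(w(t')-w(t))]\le28\Delta$. Since $e^{\psi/120}\le1+\psi/60$, (4.6) follows.

*Step 2: one Splash.* Let $\hat\nu$ and $\hat\pi$ be the laws of the probe's output $(x,x')$ for the inputs $\nu$ and $\pi$. Then $\mathrm{KL}(\hat\nu\|\hat\pi)\le D(\nu)$. Under $\hat\pi$ the exchanges do not affect the law, so $x\sim\pi$ and the proposals are independent given $x$.

A *label* $\ell$ is a subset $S$ of one probed color, together with a transposition of $\Omega$ at each of its sites. It determines $\tau$ and a star Splash, which for fixed $\ell$ is an exact block update. For every $(x,x')$ define
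$$g_\ell=\frac12\log\frac{\pi(\tau x)}{\pi(x)}+\frac1{120}\sum_{\text{leaves }v}\psi\Big(\log\frac{\pi(\tau x^{v\leftarrow x'_v})\,\pi(x)}{\pi(\tau x)\,\pi(x^{v\leftarrow x'_v})}\Big)-L|S|,$$
with $g_\emptyset=0$. By additivity within a color, this agrees with (4.1) when $\ell$ comes from a candidate.

Under $\hat\pi$, condition on the coordinates of $x$ outside the leaves. If the leaves have color $c$, condition also on the sets $\{x_i,m-x_i\}$. The leaves are then independent, and $x_v,x'_v$ are independent draws from a law $\mu_v$. Let $\mu'_v$ be the corresponding law after applying $\tau$, and let $p,p'$ be the probabilities of the two conditioning events. Then
$$\frac{\pi(\tau x)}{\pi(x)}=\frac{p'}p\prod_v\frac{\mu'_v(x_v)}{\mu_v(x_v)}.$$
By (4.6), the conditional mean of $e^{g_\ell+L|S|}$ is at most $\sqrt{p'/p}$. Averaging over the two values of $x_S$ gives $2\sqrt{pp'}/(p+p')\le1$. Therefore, conditionally on what the Splash holds fixed, $e^{g_\ell}$ has mean at most $e^{-L|S|}$.

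*Step 3: an adaptive choice.* Consider the measure $\omega(\ell,x,x')=\hat\pi(x,x')e^{g_\ell}$, and the kernel that samples the Splash $\ell$ at $x$. By Step 2, the image of $\omega$ under this kernel is at most
$$\sum_\ell e^{-L|S|}\,\pi\le(1+q^2e^{-L})^n\,\pi\le e^\delta\pi .$$
The actual joint law $\rho$ of $(\ell,x,x')$ has image $\nu'$, and $\rho(\ell,x,x')\le\hat\nu(x,x')$. The log-sum inequality gives
$$D(\nu')-\delta\le\sum\rho\log\frac\rho\omega\le\mathrm{KL}(\hat\nu\|\hat\pi)-\mathbb E_\rho\,g_\ell .$$
This proves (4.4).

*Step 4: the size of the score.* Put $p_v=a_v(x)$ for $v\in I$ and $p_v=\pi(x'_v\mid x_{-v})$ for $v\in J$. Let $F'=\sum_{v\in I\cup J}(\log\frac1{p_v}-L)_+$. For each candidate,
$$\log\frac{\pi(x^S)}{\pi(x)}\ge\sum_{v\in S}\log p_v\ge-L|S|-F',$$
and so $g(S)\ge(Z(S)-180L|S|)/120-F'/2$. Each $x'_v$ is either a fresh draw or an input value of color $c'$. The fresh draws contribute at most $nqe^{-L}$ to $\mathbb EF'$. The input values contribute at most $\mathbb E_\nu F_{c'}$. Now (4.5) follows from (2.2) and Proposition 4.2. □

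### 4.3 Convergence

**Theorem 4.4 (Parallel Sampling from a Cold Start).** *Let $\pi$ be a positive $k$-colored model on $\Omega^n$, with $|\Omega|=q$, satisfying (2.1). There is an absolute constant $C$ such that, from any initial state, the law $\nu^{(t)}$ after $t$ rounds of Alg. 2 satisfies*
$$\mathrm{KL}(\nu^{(t)}\|\pi)\le\varepsilon\qquad\text{for all }t\ge qk^3T\log^C(nqTR/\varepsilon).$$
*In particular, a sample of this accuracy is obtained in parallel time $qk^4T\log^C(nqTR/\varepsilon)$ on $\mathrm{poly}(n,q)$ processors.*

*Proof.* Let $\nu_0$ be the law before a round, let $\nu^+$ be the law after it, and let $\nu_c=\nu_{c-1}P_c$. Put
$$G=\big(D(\nu_0)-D(\nu_k)\big)+\frac1k\sum_cD_c(\nu_k)+\frac1{q\binom k2}\sum_{c<c'}\sum_m\Gamma_{c,c',m}(\nu_{c'-1}).$$
Color updates do not increase $D$, and $D$ is convex. So (4.4) gives
$$D(\nu^+)\le D(\nu_0)-G/2+\delta .$$
In Theorem 3.3, bound the excess by (4.5) and the surprise by (2.2). This gives $D(\nu_0)\le\Theta\,(G+\delta)$ with $\Theta=qk^3TL^C$. Therefore
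$$D(\nu^+)\le\Big(1-\frac1{2\Theta}\Big)D(\nu_0)+2\delta .$$
Initially $D\le R$, so $D(\nu^{(t)})\le Re^{-t/(2\Theta)}+4\Theta\delta$. The second term is at most $\varepsilon/2$ by the choice of $C_0$. The first is at most $\varepsilon/2$ once $t\ge2\Theta L$.

A round makes $O(k)$ batches of evaluations of $\pi$. Alg. 3 uses polylogarithmically many matrix products and sorts, and returns $O(nL^3)$ candidates, which are scored in parallel. A round therefore takes time $kL^C$. □

The bound holds at all later times, even if the adaptation is never stopped. For exact ergodicity one can switch to plain Chromatic sweeps after burn-in. These do not increase $D$, and in equilibrium they produce nearly independent samples quickly.

**Corollary 4.5 (The Chromatic Sampler from a Typical State).** *Under the same hypotheses, let $X^{(0)}\sim\pi$, and let $X^{(t)}$ be the state after $t$ Chromatic sweeps. Then*
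$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^{(t)}\mid X^{(0)})\,\|\,\pi\big)\le\varepsilon\qquad\text{for all }t\ge qk^2T\log^C(nqTR/\varepsilon).$$

*Proof.* Call the left side $\mathcal I_t$. Apply Theorem 3.3 to $\mathrm{Law}(X^{(t)}\mid X^{(0)})$ and average over $X^{(0)}$. The excess and surprise terms are linear in the law, so they average to their values at $\pi$. By (4.4), $\Gamma_{c,c',m}(\pi)\le\delta$. So (4.5) gives $B_{c,c',m}(\pi)\le L^C\delta$, and (2.2) gives $\mathbb E_\pi F_c\le\delta$. Thus
$$\mathcal I_t\le qk^2TL^C\,(\mathcal I_t-\mathcal I_{t+1}+k\delta).$$
Iterate from $\mathcal I_0\le R$. □

The bound $B_{c,c',m}(\pi)\le L^C\delta$ does not use (2.1), and it explains why no assumption on the interactions was needed. In equilibrium, the clipped interaction matrix between the changes proposed in two colors has polylogarithmic norm with high probability, in every model and at every temperature.

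## 5 CONCLUSION

We have shown that, for models with few colors, entropy contraction of the sequential Gibbs sampler implies an almost $n$-fold parallel speedup from any initial state. Chromatic sweeps achieve this unless the proposed changes interact strongly. When they do, the interaction identifies a thin block that supplies the missing progress.

The result concerns parallel complexity. The powers of the logarithm are large, and we have not optimized them or the number of processors. Two questions remain. We do not know whether the unmodified Chromatic sampler satisfies Theorem 4.4 from every initial state. And while continual adaptation costs only $\varepsilon$ in relative entropy here, our adaptive kernel need not preserve $\pi$ exactly, so the exact form of the closing question of Gonzalez et al. [2011] is not settled by this work.
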